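# Word-Size Memory Cannot Replace Hypothesis-Size Memory in Automatic Learning, Even with Unbounded Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Luo and Stephan asked whether, for automatic learners, long-term memory bounded by the size of the hypothesis can be replaced by memory bounded by the length $n$ of the longest datum. The present work gives a negative answer which persists when the hypotheses may be arbitrarily long and may themselves store data. We construct an automatic class of finite languages which has an automatic explanatory learner from text with hypothesis-size memory. For a certain constant $\gamma$, it has no automatic explanatory learner from text with long-term memory $o(n\log n/(\log\log n)^\gamma)$, however long its hypotheses are. This single class answers all three parts of their Open Problem 19.

*Key words:* Inductive Inference, Automatic Structures, Memory Lower Bounds

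## 1. Introduction

In inductive inference [8], a learner reads the elements of an unknown language, in arbitrary order and with repetitions, and has to converge to a correct hypothesis. Jain, Luo and Stephan [10] studied this task for automatic classes and for learners whose update function is automatic. Such a learner has two places in which to keep information: the hypothesis, which must eventually stop changing, and the long-term memory, which may change forever. Restricting them leads to the following criteria:

- **AutoItEx**, where there is no long-term memory;
- **AutoIndexEx**, where the memory is at most as long as the hypothesis, up to a constant;
- **AutoWordEx**, where memory and hypothesis are at most as long as the longest datum, up to a constant;
- **AutoEx**, where there is no explicit bound.

They showed that memory of constant size can be moved into the hypothesis [10, Theorem 17(f)] and that **AutoWordEx** $\not\subseteq$ **AutoIndexEx** [10, Theorem 18(c)]. Their Open Problem 19 asks whether (a) **AutoEx** = **AutoWordEx**, (b) **AutoIndexEx** $\subseteq$ **AutoWordEx** and (c) **AutoIndexEx** $\subseteq$ **AutoItEx**. We know of no published answer. For recursive learners the analogue of (c) is true: a learner which uses finitely many memory states on each text can be made iterative [3, 12]. The simulation stores the visited states in the hypothesis and looks them up, which is not an automatic operation.

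We prove a lower bound against learners which have the advantages of both **AutoItEx** and **AutoWordEx**. They may write any amount of information into the hypothesis, and they also have a long-term memory of more than linear length. A separation from word-size learners would not give this, as Theorem 18 below shows that iterative learners with long hypotheses already learn classes outside **AutoWordEx**. A separation from iterative learners would not give it either, as such an argument need not survive any memory that keeps changing.

In Section 3 we define the class $\mathcal L$. In Section 4 we show that it is in **AutoIndexEx** (Theorem 11). In Section 5 we show that no automatic learner with long-term memory $o(n\log n/(\log\log n)^\gamma)$ learns it, whatever the length of its hypotheses (Theorem 12). Hence (a), (b) and (c) all fail, and they still fail if the word-size bound is imposed on the memory alone (Corollary 17).

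The idea is as follows. The data mark positions, and the successful learner records how often each position is marked. These counts reveal a single datum violating a linear constraint, but two violations can cancel. Using such cancellations, we bring any automatic learner into a configuration which is also reached after all of some language has been shown. From then on its hypothesis must converge, although the true target is still undetermined, and the remaining task is too large for its long-term memory. Counting in real time needs room next to the positions, and a finite automaton cannot check that there is enough. So the class contains a second kind of data, which give away the target whenever room is lacking.

Several ingredients come from earlier work. Cancellation in signed counts is the principle behind the graph sketches of Ahn, Guha and McGregor [1]. Crossing sequences go back to Hennie [9] and were applied to automatic functions by Case, Jain, Seah and Stephan [4]. Proposition 8 uses the strategy of serving the fullest buffer, known from Dietz and Sleator [6] and Levcopoulos and Overmars [13]. Claim 13 rests on a theorem of Cibulka [5], Claim 15 uses locking sequences [2], and Claim 16 adapts the counting argument of [10, Theorem 16].

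## 2. Preliminaries

A relation on words is *automatic* iff a finite automaton recognises it when reading the words synchronously, the shorter ones being padded with blanks. A function is automatic iff its graph is. Automatic relations are closed under first-order definitions [11]. A class is automatic iff it is $\{L_\alpha:\alpha\in I\}$ with $I$ regular and $\{(\alpha,x):x\in L_\alpha\}$ automatic. A *text* for $L$ is an infinite sequence listing exactly the elements of $L$, possibly with pauses. We write $\mathrm{cnt}(\sigma)$ for the set of words in a sequence $\sigma$. Logarithms are binary.

**Definition 1** (Following [10]). An *automatic learner* $\mathbf Q$ has a *configuration* $(\alpha,\mu)$, consisting of a hypothesis $\alpha$ and a long-term memory $\mu$. The next configuration is an automatic function of the current one and the datum. Hypotheses are indices in an automatic class.

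(a) $\mathbf Q$ **Ex**-*learns* a class iff, on every text for a language in it, the hypotheses converge to one index of that language.

(b) $\mathbf Q$ has *hypothesis-size memory* iff always $|\mu|\le|\alpha|+O(1)$.

(c) $\mathbf Q$ has *memory bound* $f$ iff $|\mu|\le f(n)$ whenever the longest datum read so far has length $n$. This places no condition on $\alpha$.

We view a word as a row of cells with several tracks. The following operations are automatic, and so is every fixed finite composition of them:

- copying or shifting a track, or moving a mark to the next cell of a given kind;
- incrementing, decrementing or zero-testing a binary counter;
- performing one step of a Turing machine;
- telling each cell the parity and the disjunction of the bits to its left, and of all bits, on some track.

A length-preserving automatic operation can be performed simultaneously in any number of marked disjoint intervals. A larger alphabet provides any constant factor of extra space.

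For a learner $\mathbf Q$, fix a deterministic automaton which accepts the triples (old configuration, datum, new configuration), followed by any number of blank columns. Consider a run of $\mathbf Q$ on $t$ data. Its *crossing sequence* at a cut between two cells is the list of the $t$ states of the automaton at that cut.

**Fact 2.** *Suppose two runs of equal length start in the same configuration and have the same crossing sequences at the ends of an interval, which may be unbounded to the right. Inside this interval, replace all data and configurations of the first run by those of the second. The result is a run of $\mathbf Q$.*

Indeed, the automaton accepts each of the resulting steps.

Two permutations $\pi,\pi'$ *have a reverse* [7] iff there are $s\ne s'$ with $\pi(s)=\pi'(s')$ and $\pi(s')=\pi'(s)$.

**Fact 3** (Cibulka [5, Theorem 1.1]). *A set of permutations of $\{1,\dots,m\}$, no two of which have a reverse, has at most $m^{m/2+O(m/\log m)}$ elements.*

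## 3. The Class

Let $\kappa$ be a large constant, to be fixed in Section 4. Put $\theta=3\kappa$ and $\gamma=\theta+1$.

A *field* is an interval whose cells carry ranks from $\{0,\dots,\gamma\}$, the first cell having rank $\gamma$. For each $h<\gamma$, cut the field in front of every cell of rank above $h$. In each piece, the cells of rank at least $h$ form a *line*. The *width* of the field is the size of its smallest line. A *labelling* writes a bit string along each line, using one track for each $h$. Its *signature* is the string on the first smallest line, where lines are ordered by $h$ and then from left to right.

A field of width $\lambda$ has at least $\lambda^\gamma$ cells, since the number of cells of rank at least $h$ is at least $\lambda$ times the number of cells of rank above $h$. For every $\lambda$ there is a field with exactly $\lambda^\gamma$ cells in which all lines have size $\lambda$.

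**Definition 4.** A *layout of level $0$* is a single cell, called a *leaf*. A *layout of level $h+1$* is a non-empty *list* of *units*. Each unit is a field followed by a layout of level $h$, its *body*. The lists of a layout are its own list and all lists nested in it. Inside a layout of level 4, the layouts of level 2 are called *windows*.

The layouts of each fixed level form a regular set.

**Definition 5.** There are four kinds of words, written over disjoint alphabets. Each consists of a layout of level 4 together with further tracks of the same length.

(a) A *tally* marks two leaves in each of two different windows.

(b) A *probe* marks one list and labels the fields of the units of that list.

(c) A *colour tag* $\beta$ gives each leaf one of 15 colours and specifies, in its first cell, a set of quadruples of colours.

(d) A *query tag* $q$ specifies a weight $w(v)\in\{-1,0,1\}$ for each leaf $v$, a tally $d$ with $w(d)\ne0$, and a labelling $e$ of all fields. Here the weight of a tally is the sum of the weights of its four marked leaves.

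Each tag determines sets of words with the same layout as the tag:

- $K_\beta$ consists of $\beta$ and the tallies whose four colours, read from left to right, form one of the specified quadruples.
- $A_q$ consists of $q$, all colour tags, all tallies of weight $0$, and all probes which differ from $e$ on every line that they label.
- $D_q$ consists of $d$ and, for each list $g$, the probe $d_g$ which marks $g$ and labels it according to $e$.

Let $\mathcal L$ consist of all languages $K_\beta$, $A_q$ and $A_q\cup D_q$. Let $\mathcal A$ be the subclass of all languages $A_q$ and $A_q\cup D_q$.

A finite automaton can check each membership condition by reading a word together with the tag. So both classes are automatic, with a tag and one extra bit as index. All their languages are finite.

Call a list of length $\ell$ *spacious* iff all lines in the fields of its units have the same size $\lambda$, and $2^\lambda\ge\ell^2$. Here length means number of cells. The lower bound uses the following layouts.

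**Proposition 6.** *Fix a layout $Y$ of level $h$. For all large $k$ there is a layout of level $h+2$ and length $O(k(\log\log k)^\gamma)$ which contains at least $k$ copies of $Y$ as its layouts of level $h$. Its lists outside these copies are spacious and have length at least $\log k$.*

**Proof.** Given a body of length $\ell$ and a large number $r$, put $\lambda=\lceil4\log(r\ell)\rceil$. Form a list of $r$ units with this body and with fields of $\lambda^\gamma$ cells whose lines all have size $\lambda$. Its length is $r(\ell+\lambda^\gamma)\le(r\ell)^2$, so it is spacious.

Apply this to $Y$ with $r_1=\lceil(\log k)^\gamma\rceil$. The result has length $\ell_1=O(r_1(\log\log k)^\gamma)$. Apply it again to this result with $r_2=\lceil k/r_1\rceil$. The final length is $r_2(\ell_1+O((\log k)^\gamma))=O(k(\log\log k)^\gamma)$. ∎

## 4. Learning with Hypothesis-Size Memory

**Definition 7.** A *recorder* reads a sequence of words with a common layout. Its state is a word of the same length, initially blank. In each step, an automatic function maps the state and the input to a new state and one output letter. The *record* of a sequence consists of the output letters and the final state.

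When we say that a record determines something, the layout is taken as known.

The *size* $\Lambda$ of a unit is the least power of two which is at least $4$ and at least the width of its field. A unit of size $\Lambda$ has at least $(\Lambda/4)^\gamma$ cells, so it has room for any fixed multiple of $\Lambda^\gamma$ letters. A list is *crowded* iff, for some $\Lambda$, it has at least $2^{\theta\Lambda}$ units of size $\Lambda$.

The next two propositions share a mechanism by which the units of one list communicate. Each unit runs its own Turing machine and keeps the step number in a binary counter as long as its room permits. At the start, a pointer advances along every line of its field, one cell per step. The first pointer to finish reveals the width and the line carrying the signature. The machine then computes $\Lambda$ and marks the counter bits needed to recognise two kinds of steps:

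- the *turns* of size $\Lambda$ are the odd multiples of $\Lambda^\kappa$;
- the *checkpoints* of size $\Lambda$ are the odd multiples of $\Lambda^\theta$.

Different sizes never share a turn, and never share a checkpoint. At a turn, each unit of that size offers a bit. It learns the parity and the disjunction of the bits offered to its left and of all bits offered. The overall disjunction is included in the output letter.

In $O(\kappa\Lambda)$ turns, the units of size $\Lambda$ can perform each of the following tasks on numbers of $O(\kappa\Lambda)$ bits.

- *Naming.* Number these units $0,1,\dots$ from the left, and let $M_h$ consist of those whose number is $-1$ modulo $2^h$. When the members of $M_h$ offer $1$, the parity to the left of a unit is bit $h$ of its number. The members for which this bit is $1$ form $M_{h+1}$. So each unit learns its number modulo $2^{\theta\Lambda}$, called its *name*. It also learns whether it is among the first $2^{2\Lambda}$ units, and whether there are at least $2^{\theta\Lambda}$ units.
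- *Summing.* Each unit offers the lowest bit of its summand and halves the summand, rounding down. Every second unit which offered $1$ then adds $1$. The overall parity is the next bit of the sum.
- *Selecting a maximum.* The candidates offer their bits, beginning with the most significant. A candidate offering $0$ withdraws if another offers $1$. The leftmost survivor is selected.
- *Announcing.* A single unit offers the bits of a number, which thereby appear in the output.

The initial work, and the local work between turns, take a number of steps bounded by a fixed polynomial in $\kappa\Lambda$. Fix $\kappa$ so large that, for all $\Lambda\ge4$, this work takes fewer than $\Lambda^\kappa$ steps and the four tasks together take fewer than $\Lambda^{2\kappa}/2$ turns. Then naming is complete before the first checkpoint, and the other three tasks fit between consecutive checkpoints.

**Proposition 8.** *For each $h$ there is a recorder, reading layouts of level $h$ with one marked leaf, with the following property. If no list of the layout is crowded, then the record determines how often each leaf was marked.*

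**Proof.** For $h=0$, the number of output letters gives the count. Suppose $R$ is a recorder for level $h$, and consider a list of level $h+1$ which is not crowded. Say that a unit is *hit* when the marked leaf lies in its body.

When a unit is hit, the new recorder performs one step of $R$ in its body and appends the output letter to a queue kept in that unit. It suffices to move the queued letters to the output in such a way that no queue overflows and each letter can be attributed to its unit. The record then determines the $R$-record of every body. On crowded lists, anything that overflows is simply dropped.

*Forming packets.* Fix a size $\Lambda$, and let $G<2^{\theta\Lambda}$ be the number of units of this size. Their checkpoints are $T=2\Lambda^\theta$ steps apart. Each such unit $u$ keeps a number $b_u$, initially $0$. At every checkpoint these units start the following round.

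1. Each $u$ adds to $b_u$ the number of its hits since the previous checkpoint, or since the start.
2. They compute the sum $H\le T$ of these numbers of hits and select a unit $u$ with maximal $b_u$.
3. This unit assigns its oldest $p=\min\{b_u,2H\}$ unassigned letters to a *packet*, subtracts $p$ from $b_u$, and announces its name and $p$.

If $p>0$, the packet is *released* at the next checkpoint.

Put $\Phi=\sum_u\exp(b_u/2T)$; initially $\Phi=G$. Let $B$ be the maximal $b_u$ after item 1, and let $E=\exp(B/2T)$. By convexity, item 1 increases $\Phi$ by at most $HE/2T$. If $B\ge2H$, then item 3 decreases $\Phi$ by
$$E\,(1-\exp(-H/T))\ge HE/2T .$$
If $B<2H$, then every term of $\Phi$ is below $3$. Hence $\Phi\le3G$ after every round, and so
$$b_u\le2T\ln(3G)=O(\Lambda^{\theta+1}).$$

*Sending packets.* Released packets of all sizes are pushed on one stack. In every step, the following is done eight times: if the stack is not empty, then one letter of the top packet is moved from its queue to the output, and the packet is popped if it is exhausted.

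The stack is implemented in the units. A unit with a packet on the stack keeps two binary counters, for the remaining letters and for the number of packets above its own. A push increments the second counter in all such units, and a pop decrements it. The top packet is found by a zero test. At most one packet is released per step, so these operations are automatic.

We claim that a packet of size $\Lambda$ released in step $t$ is sent before step $t+T/2$. As $t$ is an odd multiple of $T/2$, all other packets released in this period belong to smaller sizes. Their checkpoints are at most $T/8$ apart. So they were formed from counts of hits which occurred after step $t-T/4$ and before step $t+T/2$. Each hit is counted once and accounts for at most two letters. These packets therefore have at most $3T/2$ letters in total, and the given packet has at most $2T$. In $T/2$ steps, $4T$ letters can be sent. This proves the claim.

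It follows that a queue never holds more than $2T\ln(3G)+O(T)=O(\Lambda^\gamma)$ letters, so it fits in its unit. The two counters stay below $2T+1$ and fit as well.

Finally, the announcements give the owner, length and release time of every packet. One can therefore replay the stack and attribute every output letter. The letters not yet sent are in the final state. ∎

**Proposition 9.** *There is a recorder, reading labellings of the fields of the units of a list, with the following property. For every crowded list there are units $u_1,u_2,\dots$, depending only on the layout, such that the final state determines the set of all pairs*
$$(u_t,\ \text{signature of the } t\text{-th input in } u_t).$$

**Proof.** At first, the $t$-th unit of the list permanently stores the labelling of its own field in the $t$-th input. Meanwhile the units carry out naming. Let $\Lambda$ be the least size with at least $2^{\theta\Lambda}$ units. These units know this bound by step $\Lambda^\theta$, and the list has at least $\Lambda^\theta$ units. After this step they take over, and all other activity stops.

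The first $2^{2\Lambda}$ units of size $\Lambda$ form $2^\Lambda$ *teams*, each of $2^\Lambda$ consecutive such units. The members of a team are distinguished by the lowest $\Lambda$ bits of their names, and the first member is the *leader*. A token visits the leaders cyclically, one per step. The visited leader is $u_t$.

This leader copies its current signature to a spare track. During the next $\Lambda$ steps it broadcasts the signature, padded with zeros, to its team. Each member compares the broadcast with the lowest $\Lambda$ bits of its name, and the member that matches raises a permanent flag. Teams occupy disjoint intervals, so they can work simultaneously. Since $\Lambda+2\le2^\Lambda$, a team finishes before the token returns.

The required set can be read from the stored labellings, the flags and the signatures still being broadcast. ∎

**Proposition 10.** *There is a recorder for tallies and probes with the following property. For every query tag $q$ there is $z\in D_q$ such that no sequence from $A_q\cup D_q$ which contains $z$ has the same record as a sequence from $A_q$.*

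**Proof.** On a tally, perform four steps of the recorder of Proposition 8, one for each marked leaf. On a probe, perform one step of the recorder of Proposition 9 inside the marked list, using separate tracks for each level. The output letter indicates the kind of input and includes the four output letters in the case of a tally.

Suppose no list is crowded, and let $z=d$. The record determines how often each leaf was marked, and hence the total weight of the tallies. This total is $w(d)$ times the number of occurrences of $d$.

Suppose some list $g$ is crowded, and let $z=d_g$. Every probe for $g$ in $A_q$ differs from $d_g$ in the signature of every unit of $g$. So $d_g$ occurred iff the set from Proposition 9 contains a unit together with its signature in $e$. ∎

**Theorem 11.** *The class $\mathcal L$ is in* **AutoIndexEx**, *and its subclass $\mathcal A$ is in* **AutoItEx**.

**Proof.** The learner takes the length $n$ of the first word which it sees and ignores words of other lengths. Until a query tag appears, it conjectures $K_\beta$ for the first colour tag $\beta$ seen, or a fixed language if there is none.

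During this phase it divides the tallies and probes into *epochs* of $n$ words. It runs the recorder of Proposition 10 afresh on each epoch. The record of an epoch is written as a word of length $n$ with several tracks. When the epoch ends, this word is copied to a waiting track.

The learner also keeps an *archive* of records, written one after another. With each word of the next epoch, one letter of the waiting record is appended to the archive. This letter is simultaneously compared with the corresponding letter of every older entry, each of which has its own pointer and mismatch bit. At the end of the epoch, the new entry is erased if some older entry matched throughout. These operations are automatic. As completed entries are distinct, the memory has length at most $2^{O(n)}$.

When a query tag $q$ appears, the learner freezes the archive, the waiting record and the record of the unfinished epoch. From then on it notes whether an element of $D_q$ appears. It also runs a Turing machine, one step per item of the text, which checks whether each frozen record is the record of some sequence of tallies and probes from $A_q$. This is a finite search. The learner conjectures $A_q\cup D_q$ if the check has failed or an element of $D_q$ has been noted. Otherwise it conjectures $A_q$.

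On a text for $K_\beta$ or $A_q$, the final conjecture is clearly correct. On a text for $A_q\cup D_q$, take $z$ from Proposition 10. Either $z$ appears after $q$ and is noted, or it appears in an epoch whose record makes the check fail.

On each of these texts the memory stays bounded. Pad every hypothesis to the greatest length which the memory has had so far. The padded hypotheses converge, and the learner has hypothesis-size memory.

On texts for languages in $\mathcal A$, even the memory converges. So for $\mathcal A$ the entire configuration can serve as the hypothesis of an iterative learner. ∎

## 5. The Lower Bound

**Theorem 12.** *Let $f(n)=o(n\log n/(\log\log n)^\gamma)$. No automatic learner with memory bound $f$* **Ex***-learns $\mathcal L$, whatever its hypothesis space and the length of its hypotheses.*

**Proof.** Suppose $\mathbf Q$ is such a learner. Let $c\ge2$ bound both the number of states of its automaton and the size of the alphabet of its configurations, blanks included. Write $\sigma\equiv\sigma'$ iff $\mathbf Q$ has the same configuration after $\sigma$ as after $\sigma'$.

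By Proposition 6, for large $m$ there is a layout $Y$ of level 2 with at least $2m$ leaves and length $\ell=o(m\log m)$. Its lists are spacious and longer than $c^3$. Fix $m$ so large that $m!/c^{6m+2\ell}$ exceeds the bound in Fact 3. Call the first $m$ leaves of $Y$ its *left leaves* $1,\dots,m$, and the next $m$ its *right leaves* $1,\dots,m$. Split $Y$ into two intervals, its *halves*, by a cut between these two groups.

For large $k$, Proposition 6 gives a layout of level 4 and length $n=O(k(\log\log k)^\gamma)$ with at least $2k$ windows, each a copy of $Y$. All its lists are spacious and longer than $c^3$. All words below have this layout. Note that
$$F:=\lceil\max\{n,f(n)\}\rceil=o(k\log k).$$

Let $a$ range over the first $k$ windows and $b$ over the next $k$. Fix a *middle cut* between these two groups. The tally $x(a,b;p,p')$ marks left leaf $p$ and right leaf $p'$ in both window $a$ and window $b$. For permutations $\pi,\pi'$ of $\{1,\dots,m\}$, let $S(a,b;\pi,\pi')$ be the sequence
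$$x(a,b;\pi(1),\pi'(1)),\ \dots,\ x(a,b;\pi(m),\pi'(m)).$$
Put $\delta=1/((m!)^2c^{2m})$ and $r=\lceil\delta k\rceil$. The constant $\delta$ does not depend on $k$.

**Claim 13.** *For every configuration there are permutations $\pi,\pi'$ having a reverse, a set $U$ of $r$ windows $a$ and a set $V$ of $r$ windows $b$ with the following property. For all $(a,b)\in U\times V$, the sequences $S(a,b;\pi,\pi)$ and $S(a,b;\pi,\pi')$ lead from the given configuration to the same configuration.*

**Proof of Claim.** First fix $a$ and $b$. Classify each $\pi$ by the following features of the run on $S(a,b;\pi,\pi)$: the crossing sequences at the six cuts bounding the halves of the two windows, and the final configuration inside these windows. There are at most $c^{6m+2\ell}$ classes. By the choice of $m$, some class contains $\pi,\pi'$ having a reverse.

Paste the two right halves of the run for $\pi'$ into the run for $\pi$. By Fact 2, this gives the run on $S(a,b;\pi,\pi')$. Its final configuration is that of the run on $S(a,b;\pi,\pi)$.

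Call $(\pi,\pi',\xi,\xi')$ a *certificate* for $(a,b)$ iff $\pi,\pi'$ have a reverse and the runs on $S(a,b;\pi,\pi)$ and $S(a,b;\pi,\pi')$ end in the same configuration, with crossing sequences $\xi$ and $\xi'$ at the middle cut. We have shown that every pair has a certificate. There are at most $1/\delta$ certificates, so one of them serves at least $\delta k^2$ pairs.

If a certificate serves $(a,b)$ and $(a',b')$, then pasting at the middle cut shows that it serves $(a,b')$. So the pairs which it serves form a product of two sets. Each factor has at least $\delta k$ elements. This proves the claim.

A *candidate* is a tuple $(i,j,U,V)$ with $i\ne j$ in $\{1,\dots,m\}$ and with $U,V$ sets of $r$ windows from the first and second group. For a candidate, define two sets of tallies.

- $Z$ consists of all $x(a,b;i,j)$ and $x(a,b;j,i)$ with $(a,b)\in U\times V$.
- $J$ consists of the tallies in which, in every window, left leaf $i$ is marked iff right leaf $i$ is marked.

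Colour each leaf according to whether it is left $i$, right $i$, left $j$, right $j$ or none of these, and whether its window is in $U$, in $V$ or in neither. Membership in $Z\cup J$ depends only on the four colours of a tally. So there is a colour tag $\beta$ with $K_\beta=Z\cup J\cup\{\beta\}$.

**Claim 14.** *For some candidate there are sequences $\sigma\equiv\sigma'$ with $\mathrm{cnt}(\sigma)=J\cup\{\beta\}$ and $\mathrm{cnt}(\sigma')=K_\beta$.*

**Proof of Claim.** We build one main sequence and one auxiliary sequence for each candidate. All are initially empty, and all remain equivalent under $\equiv$.

Apply Claim 13 to the current configuration, and let $i,j$ be the two values exchanged by the reverse of $\pi,\pi'$. This gives a candidate $(i,j,U,V)$. If its auxiliary sequence already contains all of its set $Z$, stop.

Otherwise choose $(a,b)\in U\times V$ for which an element of $Z$ is missing. Append $S(a,b;\pi,\pi')$ to the auxiliary sequence of this candidate. Append $S(a,b;\pi,\pi)$ to all other sequences, including the main one. Then repeat.

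The sequence $S(a,b;\pi,\pi')$ contains $x(a,b;i,j)$ and $x(a,b;j,i)$. Its other tallies avoid the leaves numbered $i$ and $j$, so they lie in $J$. The tallies of $S(a,b;\pi,\pi)$ lie in the set $J$ of every candidate. Hence the main sequence stays inside every set $J$, and each auxiliary sequence stays inside its own $Z\cup J$.

Each iteration adds a missing element for one of finitely many candidates, so the process stops. For the final candidate, append a listing of $J\cup\{\beta\}$ to both the main and the auxiliary sequence. This proves the claim.

Fix this candidate and these sequences.

**Claim 15.** *If $k$ is large, there are a weight function $w$, a tally $d$ with $w(d)\ne0$, and sequences $\eta\equiv\eta'$ with the following property. The sequence $\eta$ consists of $\beta$ and tallies of weight $0$, and $\mathrm{cnt}(\eta')=\mathrm{cnt}(\eta)\cup\{d\}$.*

**Proof of Claim.** Let $U=\{a_1,\dots,a_r\}$. For a bijection $\rho:U\to V$ and $1\le s\le r$, put
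$$P_{\rho,s}=\{x(a_t,\rho(a_t);i,j):t\le s\}\subseteq Z.$$

Every infinite continuation of $\sigma'$ over $P_{\rho,r}$ is a text for $K_\beta$, so the hypotheses converge on it. As $\sigma\equiv\sigma'$, they also converge on every such continuation of $\sigma$. Hence $\sigma$ has a finite extension over $P_{\rho,r}$ after which no sequence over $P_{\rho,r}$ changes the hypothesis; otherwise one could force infinitely many changes. Call this hypothesis $\alpha_\rho$. Since the memory has length at most $F$, only finitely many configurations are reachable from this point over $P_{\rho,r}$.

For $s=r,r-1,\dots,1$ in turn, extend the sequence over $P_{\rho,s}$ until the configuration lies in a terminal strongly connected component of the transition graph for $P_{\rho,s}$. The sets $P_{\rho,s}$ decrease, so later extensions do not leave the components reached earlier. Let $\eta_\rho$ be the resulting sequence and $(\alpha_\rho,\mu_\rho)$ its configuration.

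For every $s$, there is a *loop* with content exactly $P_{\rho,s}$ which leads from $(\alpha_\rho,\mu_\rho)$ back to itself: list $P_{\rho,s}$, and then return within the component. The hypothesis is constant along this loop.

In a step which keeps the hypothesis $\alpha_\rho$, the columns after the first $F$ contain only two copies of the tail of $\alpha_\rho$. Define the *profile* of $\rho$ to consist of

- the memory $\mu_\rho$,
- the first $F$ letters of $\alpha_\rho$, padded with blanks, and
- the set of states from which the automaton accepts those remaining columns.

There are $2^{O(F)}=2^{o(k\log k)}$ profiles, while $r!=2^{\Omega(k\log k)}$. So for large $k$ there are $\rho\ne\rho'$ with the same profile. Every step from $(\alpha_{\rho'},\mu)$ to $(\alpha_{\rho'},\mu')$ with $|\mu|,|\mu'|\le F$ then remains a valid step, on the same datum, when $\alpha_{\rho'}$ is replaced by $\alpha_\rho$. Consequently the loops for $\rho'$ are also loops at $(\alpha_\rho,\mu_\rho)$.

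Let $s$ be least with $\rho(a_s)\ne\rho'(a_s)$, and put $d=x(a_s,\rho'(a_s);i,j)$. Let $\eta=\eta_\rho$, extended by a loop with content $P_{\rho,r}$. Let $\eta'$ be $\eta$ followed by the loop with content $P_{\rho',s}=P_{\rho,s-1}\cup\{d\}$. Then $\eta\equiv\eta'$ and $\mathrm{cnt}(\eta')=\mathrm{cnt}(\eta)\cup\{d\}$.

Define $w$ to be $0$ except on the following four leaves.

| Window | Left leaf $i$ | Right leaf $i$ |
|---|---|---|
| $a_s$ | $+1$ | $-1$ |
| $\rho(a_s)$ | $-1$ | $+1$ |

Every tally in $J$ has weight $0$, because its contributions cancel within each window. The tally $x(a_s,\rho(a_s);i,j)$ has weight $1-1=0$. The other elements of $P_{\rho,r}$ avoid both windows. Finally, $w(d)=1$. This proves the claim.

It remains to hide the probes in $D_q$. For a list $g$ whose lines have size $\lambda$, and for $y\in\{0,1\}^\lambda$, let $y^g$ be the probe which marks $g$ and writes $y$ on every line that it labels.

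**Claim 16.** *For every configuration and every list $g$, there are two sequences of probes of the form $y^g$ which have different contents and lead to the same configuration.*

**Proof of Claim.** Let $t>c^3$ be the length of $g$. Since $g$ is spacious, there are at least $\binom{t^2}{t}\ge t^t$ sets of $t$ such probes. List each set in a fixed order. Classify the resulting runs by their crossing sequences at the two ends of $g$ and by the final configuration inside $g$. There are at most $c^{3t}<t^t$ classes, so two sets fall in the same class.

Their probes all agree outside $g$. So pasting the interval $g$ of the second run into the first gives the second run, and the two final configurations are equal. This proves the claim.

Apply Claim 16 to all lists in succession, starting from the common configuration after $\eta$ and $\eta'$. For each list $g$, choose $y_g$ such that $(y_g)^g$ occurs in exactly one of the two sequences. Append that sequence to $\eta'$ and the other one to $\eta$. We obtain sequences $\zeta\equiv\zeta'$.

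Let $e$ write $y_g$ on every line in the fields of the units of $g$, for each $g$. Let $q$ be the query tag given by $w$, $d$ and $e$. A probe $y^g$ with $y\ne y_g$ belongs to $A_q$, and $(y_g)^g=d_g$. Therefore
$$\mathrm{cnt}(\zeta)\subseteq A_q\qquad\text{and}\qquad D_q\subseteq\mathrm{cnt}(\zeta')\subseteq A_q\cup D_q .$$

Append the same text for $A_q$ to both $\zeta$ and $\zeta'$. This gives texts for the two different languages $A_q$ and $A_q\cup D_q$, on which $\mathbf Q$ eventually issues the same hypotheses. So $\mathbf Q$ fails on one of them, a contradiction. ∎

**Corollary 17.** *On automatic classes,*

*(a)* **AutoWordEx** $\subsetneq$ **AutoEx**;

*(b)* **AutoIndexEx** *and* **AutoWordEx** *are incomparable;*

*(c)* **AutoItEx** $\subsetneq$ **AutoIndexEx**.

*Parts (a) and (b) also hold if the word-size bound applies only to the long-term memory.*

**Proof.** Iterative learners have memory bound $0$. Under either convention, word-size learners have memory bound $n+O(1)$. So Theorems 11 and 12 place $\mathcal L$ in **AutoIndexEx** and outside both criteria. The other half of (b) is [10, Theorem 18(c)]. ∎

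The two conventions for word-size learning are indeed different.

**Theorem 18.** *The class $\mathcal A$ is in* **AutoItEx**, *but not in* **AutoWordEx** *when the bound applies to both memory and hypothesis.*

**Proof.** The positive part is in Theorem 11. For the negative part, follow the proof of Theorem 12 with an arbitrary candidate and with $\sigma$ consisting of its colour tag alone.

The languages $K_\beta$ were needed only to make the hypothesis constant in Claim 15. Now the learner has just $2^{O(n)}$ configurations on words of length $n$. So the loops exist without that step, and the whole configuration can serve as the profile. The rest of the proof uses only $A_q$ and $A_q\cup D_q$. ∎

Definition 13(b) of [10] bounds both memory and hypothesis. Theorem 18 thus shows that the inclusion **AutoItEx** $\subseteq$ **AutoWordEx**, stated in [10, Theorem 18(a)], requires the convention which leaves the hypothesis unbounded.

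**Remark 19.** The results hold over a binary alphabet. Code the letters by binary blocks of one fixed length. Learners translate in both directions by expanding or packing the cells of their configurations. This preserves automaticity and changes lengths only by constant factors, which the proofs allow.

## 6. Conclusion

Constant memory can be absorbed into the hypothesis of an automatic learner. We have shown that hypothesis-size memory cannot, even if the learner may keep a long-term memory of length $o(n\log n/(\log\log n)^\gamma)$ besides. The reason is that a finite automaton can check a datum against only a limited part of a settled hypothesis, however much is stored there.

The bound is not known to be tight, since the learner of Theorem 11 may use an archive of exponential length. It remains open whether every automatic class in **AutoIndexEx** has an automatic learner with unrestricted hypotheses and long-term memory polynomial in the length of the longest datum.
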